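\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\range}{Ran}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ord}{ord}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bn}{\mathbf n}
\newcommand{\bk}{\mathbf k}
\newcommand{\ints}[2]{\llbracket #1,#2\rrbracket}
\numberwithin{equation}{section}
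\setlist[enumerate,1]{label={\textnormal{(\alph*)}}}

\begin{document}

\title{Resonant delays in the relative controllability\\ of linear difference equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\renewcommand{\thefootnote}{}
\footnotetext{\emph{2020 Mathematics Subject Classification.} 39A06, 93B05, 93B25, 93C23.}
\footnotetext{\emph{Keywords.} Relative controllability, difference equations, resonant delays, rational dependence, monomial ideals, minimal controllability time.}}

\begin{abstract}
A linear difference equation that is relatively controllable for rationally independent delays may lose this property for other delays, which we call resonant. We ask how many resonances one system of dimension $d$ can have. For two delays, the ratios that are resonant for at least one such system are exactly the fractions whose numerator and denominator are smaller than $d$. We prove that asymptotically one quarter of them, and no more, can be resonant for the same system: the maximum is $\frac{3}{2\pi^2}d^2+O(d^{16/9})$. This follows from a structure theorem. For each $\varepsilon>0$, apart from a number of exceptions bounded in terms of $\varepsilon$ alone, the numerators and denominators of the resonant ratios obey two bounds whose sum is at most $(1+\varepsilon)d$. For any number of delays, we show that the sets of resonant delays, over all dimensions and numbers of inputs, are exactly the traces on the positive orthant of finite unions of proper rational subspaces, and that a system has at most $d(d-1)^2/2$ resonant hyperplanes. We also give sharp bounds for the resonances that survive all rescalings of the matrices and, for two delays whose ratio avoids a finite set, we refine the known bound on the minimal controllability time.
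\end{abstract}

\paragraph*{Notations}
We write $\NN=\{0,1,2,\dotsc\}$, $\NN^\ast=\NN\setminus\{0\}$, and $\ints ab=\{n\in\ZZ\mid a\le n\le b\}$. The largest component of $\Lambda\in\mathbb R^N$ is $\Lambda_{\max}$, and canonical basis vectors are written $e_j$. For $\bn\in\NN^N$, we set $|\bn|=n_1+\dots+n_N$ and $z^\bn=z_1^{n_1}\dotsm z_N^{n_N}$. The positive and negative parts of $\bk\in\ZZ^N$ are $\bk^+,\bk^-\in\NN^N$. A subspace of $\mathbb R^N$ is \emph{rational} if it is defined by linear equations with integer coefficients.

The spaces of complex $d\times m$ and $d\times d$ matrices are $\mathcal M_{d,m}(\CC)$ and $\mathcal M_d(\CC)$, and $\range M$ and $\adj M$ are the range and the adjugate of $M$. The letter $v$ always stands for a constant row vector. Degrees are total degrees, and $\mathcal P_D$ is the space of polynomials in $z$ of degree at most $D$. Degree bounds and divisibility for polynomial matrices are meant entrywise. A \emph{monomial ideal} of $\CC[z]$ is an ideal generated by monomials; it contains a polynomial if and only if it contains every monomial occurring in it. The constants in $O(\cdot)$ are absolute.

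\section{Introduction}

The subject of this paper is the dependence on the delays of the relative controllability of
\begin{equation}\label{Syst}
\Sigma(A,B,\Lambda):\qquad x(t)=\sum_{j=1}^N A_jx(t-\Lambda_j)+Bu(t).
\end{equation}
The state $x(t)$ lies in $\CC^d$ and the control $u(t)$ in $\CC^m$. The matrices $A=(A_1,\dotsc,A_N)\in\mathcal M_d(\CC)^N$ and $B\in\mathcal M_{d,m}(\CC)$ are kept fixed, while the delay vector $\Lambda$ ranges over $(0,+\infty)^N$. Relative controllability in time $T$ means that $x(T)$ can be given any value, whatever the initial function.

Equations such as \eqref{Syst} govern the boundary values of one-dimensional hyperbolic systems, the delays being travel times \cite{CookeKrumme}. The arithmetic of these times is known to affect both stability \cite[Chapter 9]{HaleLunel}, \cite{Michiels} and the controllability of networks of strings \cite{DagerZuazua}. Its effect on relative controllability was brought to light by Mazanti \cite{Mazanti}. He proved that relative controllability is preserved when integer relations between the delays are removed \cite[Theorem 4.5]{Mazanti}, and exhibited a system with $d=3$ and $N=2$ that is relatively controllable for irrational $\Lambda_2/\Lambda_1\in(0,1)$ but not for $\Lambda_2/\Lambda_1=1/2$ \cite[Example 4.6]{Mazanti}. We call \emph{resonant} the delays at which such a loss occurs, and we ask: \emph{how many resonances can one system of dimension $d$ have, and how can they be arranged?}

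The criteria in the literature address a different matter, that of testing a given delay vector. This is the case of the rank conditions for relative controllability in \cite{Mazanti} and, for discrete-time systems with a delay, in \cite{Diblik,Asadzade}. For the stronger notions of approximate and exact controllability, \cite{CMS} treats commensurable delays and two-dimensional systems with two delays, and \cite{CFMS} gives frequency-domain criteria. To our knowledge, the question above has not been considered before.

Our main result answers it asymptotically for two delays. A resonance is then a relation $p\Lambda_1=q\Lambda_2$ with $p$ and $q$ coprime. It occurs for some system of dimension $d$ if and only if $p,q\le d-1$ (Proposition \ref{PropSingle}), which leaves about $\frac6{\pi^2}d^2$ candidates. We prove that the largest number of them that occur for one system is
\begin{equation}\label{Quarter}
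\frac{3}{2\pi^2}\,d^2+O(d^{16/9}),
\end{equation}
that is, one quarter of the total (Corollary \ref{CoroCount}). The reason is a rigidity property (Theorem \ref{TheoRectangle}): for every $K\in\NN^\ast$, all but $(K+1)^8$ of the resonant pairs $(p,q)$ lie in a rectangle $\ints1a\times\ints1b$ with $a+b\le(1+7/K)d$. The number of exceptions does not depend on $d$, and exceptions do occur, since $(1,d-1)$ and $(d-1,1)$ can be resonant together. The coprime pairs of such a rectangle are the resonances of two delay lines of lengths $a$ and $b$ fed by the same input. Thus, up to these exceptions, every system has its resonances among those of a pair of delay lines of almost the same total dimension.

The proof uses the polynomial matrix $F(z)=\adj(\id_d-\sum_jz_jA_j)B$. A resonance is a linear combination of the rows of $F$ that is divisible by $z_1^p-z_2^q$. We show that many resonances close to $(p,q)$ can be combined, with coefficients of low degree, into a nonzero multiple of $z_1^p$, and also into one of $z_2^q$. A determinantal identity then shows that high powers of $z_1$ and high powers of $z_2$ cannot both be obtained in this way.

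The paper is organized as follows. Section \ref{SecPoly} expresses relative controllability in terms of $F$. Section \ref{SecStructure} determines, for any $N$, which sets are sets of resonant delays, and bounds the number of resonant hyperplanes independently of $N$. We do not obtain a sharp count like \eqref{Quarter} for $N\ge3$; see Remark \ref{RemkGap}. Section \ref{SecTwo} contains the main results on two delays. Section \ref{SecPersistent} gives exact bounds for the resonances that do not depend on the gains of the delayed terms, and refines the bound of \cite{Mazanti} on the minimal controllability time for two delays whose ratio avoids a finite set.

Our upper bounds apply in particular to real matrices, and the systems showing that \eqref{Quarter} is attained are real. The same asymptotic formula therefore holds for real systems.

\section{Relative controllability and polynomial representation}
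\label{SecPoly}

Given any functions $x_0:[-\Lambda_{\max},0)\to\CC^d$ and $u:[0,T]\to\CC^m$, exactly one function $x$ extends $x_0$ and satisfies \eqref{Syst} on $[0,T]$ \cite[Proposition 2.2]{Mazanti}. The system is \emph{relatively controllable in time $T>0$} if, for all $x_0$ and all $x_1\in\CC^d$, some $u$ gives $x(T)=x_1$. It is \emph{relatively controllable} if this holds for some $T$, and the infimum of these times is then denoted by $T_{\min}(\Lambda)$.

Set $\Xi_0=\id_d$, $\Xi_\bn=0$ for $\bn\in\ZZ^N\setminus\NN^N$, and $\Xi_\bn=\sum_jA_j\Xi_{\bn-e_j}$ for $\bn\in\NN^N\setminus\{0\}$. For $\tau\ge0$, let $\widehat\Xi^\Lambda_\tau$ be the sum of the $\Xi_\bn$ with $\Lambda\cdot\bn=\tau$. We rely on the following criterion.

\begin{proposition}[{\cite[Theorem 3.1]{Mazanti}}]\label{PropMazanti}
The system $\Sigma(A,B,\Lambda)$ is relatively controllable in time $T$ if and only if the columns of the matrices $\widehat\Xi^\Lambda_\tau B$, $0\le\tau\le T$, span $\CC^d$.
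\end{proposition}

\begin{definition}
The pair $(A,B)$ is \emph{nondegenerate} if $\Sigma(A,B,\Lambda)$ is relatively controllable for at least one $\Lambda\in(0,+\infty)^N$. For such a pair, a delay vector $\Lambda$ is \emph{resonant} if $\Sigma(A,B,\Lambda)$ is not relatively controllable. The set of resonant delay vectors is denoted by $\mathcal R(A,B)$.
\end{definition}

With any pair $(A,B)$ we associate
\[
H(z)=\id_d-\sum_{j=1}^Nz_jA_j,\qquad F(z)=\adj(H(z))\,B.
\]
The matrix $F$ has degree at most $d-1$, and $F(0)=B$. For a formal series $f=\sum_\bn f_\bn z^\bn$ with scalar or matrix coefficients, we set
\[
f^\Lambda(s)=\sum_{\tau\ge0}\Bigl(\sum_{\Lambda\cdot\bn=\tau}f_\bn\Bigr)s^\tau,
\]
and we let $\ord f^\Lambda$ be the least $\tau$ whose coefficient is nonzero, or $+\infty$ if $f^\Lambda=0$. The map $f\mapsto f^\Lambda$ preserves sums and products. If $f$ is a polynomial, then $f^\Lambda=0$ if and only if $f(s^{\Lambda_1},\dotsc,s^{\Lambda_N})$ vanishes for all $s$ in some open interval of $(0,+\infty)$.

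\begin{proposition}\label{PropPoly}
Let $A\in\mathcal M_d(\CC)^N$, $B\in\mathcal M_{d,m}(\CC)$, and $\Lambda\in(0,+\infty)^N$.
\begin{enumerate}
\item The system $\Sigma(A,B,\Lambda)$ is relatively controllable if and only if $(vF)^\Lambda\ne0$ for every $v\ne0$. In this case, $T_{\min}(\Lambda)=\max_{v\ne0}\ord(vF)^\Lambda$.
\item The pair $(A,B)$ is nondegenerate if and only if $vF\ne0$ for every $v\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The recursion defining $\Xi_\bn$ says that $H^{-1}=\sum_\bn\Xi_\bn z^\bn$. Hence
\[
(vF)^\Lambda=(\det H)^\Lambda\sum_\tau v\,\widehat\Xi^\Lambda_\tau B\,s^\tau .
\]
The first factor has constant term $1$, so $\ord(vF)^\Lambda$ is the least $\tau$ with $v\,\widehat\Xi^\Lambda_\tau B\ne0$. By Proposition \ref{PropMazanti}, relative controllability in time $T$ amounts to $\ord(vF)^\Lambda\le T$ for all $v\ne0$. The finite values of this order belong to the finite set $\{\Lambda\cdot\bn\mid|\bn|\le d-1\}$, and (a) follows. For (b), observe that $f=0$ implies $f^\Lambda=0$, and that the converse holds when $\Lambda$ has rationally independent components.
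\end{proof}

Part (a) contains the bound $T_{\min}(\Lambda)\le(d-1)\Lambda_{\max}$ of \cite[Theorem 5.4]{Mazanti}; a related Cayley--Hamilton argument is used in \cite{CFMS} for approximate and exact controllability.

For $\bk\in\ZZ^N\setminus\{0\}$, let
\[
\beta_\bk(z)=z^{\bk^+}-z^{\bk^-},\qquad \Pi_\bk=\{\Lambda\in(0,+\infty)^N\mid\Lambda\cdot\bk=0\}.
\]
We call $\bk$ \emph{admissible} if its components have greatest common divisor $1$ and take both signs. We then refer to $\Pi_\bk$ as a \emph{hyperplane} of \emph{order} $\deg\beta_\bk=\max(|\bk^+|,|\bk^-|)$, and we say that it is resonant if $\Pi_\bk\subset\mathcal R(A,B)$.

\begin{lemma}\label{LemmBinomial}
Let $\bk$ be admissible.
\begin{enumerate}
\item The polynomial $\beta_\bk$ is irreducible.
\item If $\Lambda\in(0,+\infty)^N$ satisfies $\{\bn\in\ZZ^N\mid\Lambda\cdot\bn=0\}=\ZZ\bk$, then a polynomial $f$ satisfies $f^\Lambda=0$ if and only if $\beta_\bk$ divides $f$.
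\item For a nondegenerate pair, $\Pi_\bk$ is resonant if and only if $\beta_\bk$ divides $vF$ for some $v\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\bk$ belongs to a basis of $\ZZ^N$, so a monomial change of variables turns $z^\bk-1$ into $z_1-1$. Thus $\beta_\bk$ is irreducible as a Laurent polynomial. As no variable divides it, (a) holds.

In (b), $f^\Lambda=0$ means that the coefficients of $f$ add up to zero along each line $\bn+\ZZ\bk$. Such a line meets $\NN^N$ in consecutive points. Therefore $f$ is a linear combination of differences $z^{\bn+\bk}-z^\bn=z^{\bn-\bk^-}\beta_\bk$ with $\bn,\bn+\bk\in\NN^N$, and for these $\bn-\bk^-\in\NN^N$. Conversely, $\beta_\bk^\Lambda=0$ for every $\Lambda\in\Pi_\bk$.

Finally, $\Pi_\bk$ contains a vector as in (b), since a nonempty open subset of $\bk^\perp$ is not covered by countably many proper subspaces. Hence (c) follows from (b) and Proposition \ref{PropPoly}.
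\end{proof}

\section{Structure of the set of resonant delays}
\label{SecStructure}

In this section, the number of delays is arbitrary. We first determine which sets can be sets of resonant delays.

\begin{theorem}\label{TheoStructure}
Let $\mathcal R\subset(0,+\infty)^N$. The following assertions are equivalent.
\begin{enumerate}
\item There exist $d,m\in\NN^\ast$ and a nondegenerate pair $(A,B)$ such that $\mathcal R=\mathcal R(A,B)$.
\item There exist $r\in\NN$ and proper rational subspaces $E_1,\dotsc,E_r$ of $\mathbb R^N$ such that $\mathcal R=(E_1\cup\dots\cup E_r)\cap(0,+\infty)^N$.
\end{enumerate}
\end{theorem}

The implication from (a) to (b) is the partition argument used for exponential tangent cones in \cite{DPS}. The construction for the converse is suggested by the fact that high truncations of graded modules have linear presentations \cite{EisenbudGoto}. Its controllability is checked by a rank condition of Hautus type, as in \cite{CFMS}.

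\begin{proof}
Assume (a). For $\Lambda\in\mathcal R$, let $E(\Lambda)$ be the space of all $L\in\mathbb R^N$ such that $L\cdot\bn=L\cdot\bn'$ whenever $|\bn|,|\bn'|\le d-1$ and $\Lambda\cdot\bn=\Lambda\cdot\bn'$. This rational subspace contains $\Lambda$, and only finitely many subspaces arise in this way. Take $v\ne0$ with $(vF)^\Lambda=0$. For $L\in E(\Lambda)\cap(0,+\infty)^N$, each coefficient of $(vF)^L$ is a sum of coefficients of $(vF)^\Lambda$, so $L$ is resonant. By nondegeneracy, $E(\Lambda)$ is proper, and (b) follows.

Assume (b). If $r=0$, the scalar system $x(t)=u(t)$ has the required property, so let $r\ge1$.

\emph{Step 1: Construction of the pair.} Write $E_i=\{L\mid L\cdot\bk=0\text{ for all }\bk\in\mathcal K_i\}$ with $\mathcal K_i\subset\ZZ^N\setminus\{0\}$ finite and nonempty. Choose $D\ge1$ such that all products $\beta_{\bk_1}\dotsm\beta_{\bk_r}$ with $\bk_i\in\mathcal K_i$ have degree at most $D+1$. Let $\mathcal H_n$ be the space of homogeneous polynomials of degree $n$ in $Y_0,\dotsc,Y_N$. Let $G_1\subset\mathcal H_{D+1}$ be spanned by the polynomials $Y_0^{D+1}g(Y_1/Y_0,\dotsc,Y_N/Y_0)$, where $g$ runs over these products, and set
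\[
g_0=\Bigl(\sum_{j=0}^N2^jY_j\Bigr)^{D+1},\qquad G=G_1\oplus\CC g_0 .
\]
The sum is direct because the elements of $G_1$ vanish at $(1,\dotsc,1)$. Since $2^j>\sum_{i<j}2^i$,
\begin{equation}\label{gZero}
g_0(y)\ne0\quad\text{if }y\ne0\text{ and }|y_j|\in\{0,1\}\text{ for all }j .
\end{equation}
For $\xi=(\xi_0,\dotsc,\xi_N)\in\mathcal H_D^{N+1}$, let $\pi(\xi)=\sum_jY_j\xi_j$. The state space will be $\mathcal X=\pi^{-1}(G)$, which $\pi$ maps onto $G$. For $y\in\CC^{N+1}$, define $P(y):\mathcal X\to\mathcal H_D$ by $P(y)\xi=\sum_jy_j\xi_j$. Evaluating this polynomial at $y$ gives
\begin{equation}\label{Evaluation}
(P(y)\xi)(y)=\pi(\xi)(y).
\end{equation}

We claim that $P(y)$ is surjective whenever some element of $G$ does not vanish at $y$. For $i\ne j$ and $h\in\mathcal H_{D-1}$, take $\xi_i=hY_j$, $\xi_j=-hY_i$, and all other components zero. Then $\xi\in\mathcal X$ and $P(y)\xi=h\,(y_iY_j-y_jY_i)$. These polynomials span the hyperplane of $\mathcal H_D$ formed by the polynomials vanishing at $y$. By \eqref{Evaluation}, the range of $P(y)$ is not contained in this hyperplane, which proves the claim.

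Write $P(y)=\sum_{j=0}^Ny_jP_j$. By \eqref{gZero} and the claim, $P_0$ has a right inverse $S$. Identify $\mathcal X$ with $\CC^d$ and set $A_j=-SP_j$ for $j\in\ints1N$ and $B=\id_d-SP_0$. Then $\range B=\ker P_0$ and $P_0H(z)=P(1,z)$. Consequently,
\begin{equation}\label{RangeKernel}
\range F(z)\subset\ker P(1,z),\quad\text{with equality if }\det H(z)\ne0 .
\end{equation}

\emph{Step 2: Delays in $\mathcal R$.} Let $v\ne0$ be the linear form that maps $\xi\in\mathcal X$ to the coefficient of $g_0$ in $\pi(\xi)$. Let $\Lambda\in\mathcal R$, $s>0$, and $y=(1,s^{\Lambda_1},\dotsc,s^{\Lambda_N})$. All elements of $G_1$ vanish at $y$, while $g_0(y)>0$. By \eqref{Evaluation}, $v$ vanishes on $\ker P(y)$. Thus $(vF)^\Lambda=0$ by \eqref{RangeKernel}, and $\Sigma(A,B,\Lambda)$ is not relatively controllable.

\emph{Step 3: Delays outside $\mathcal R$.} Let first $\Lambda\in(\NN^\ast)^N\setminus\mathcal R$, and set $Q(s)=P(1,s^{\Lambda_1},\dotsc,s^{\Lambda_N})$ for $s\in\CC$. Choose $\bk_i\in\mathcal K_i$ with $\Lambda\cdot\bk_i\ne0$ for each $i$. The product of the $\beta_{\bk_i}^\Lambda(s)$ is nonzero when $|s|\notin\{0,1\}$. Together with \eqref{gZero} and the claim, this shows that $Q(s)$ is surjective for all $s\in\CC$. The coefficient $Q_\infty$ of $s^{\Lambda_{\max}}$ in $Q$ is also surjective, because it equals $P(y)$ for a nonzero $y\in\{0,1\}^{N+1}$.

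Let now $v$ be any row vector with $(vF)^\Lambda=0$. By \eqref{RangeKernel}, $v$ vanishes on $\ker Q(s)$ for all but finitely many $s$, so $v=\eta(s)Q(s)$ for a row vector $\eta$ of rational functions. If $\eta$ had a pole $s_0\in\CC$, its leading Laurent coefficient would annihilate $Q(s_0)$. Hence $\eta$ is a polynomial. If $\eta\ne0$, the surjectivity of $Q_\infty$ shows that $\eta Q$ has degree $\deg\eta+\Lambda_{\max}>0$, which is absurd. Thus $v=0$, and $\Sigma(A,B,\Lambda)$ is relatively controllable.

Such integer vectors $\Lambda$ exist, so $(A,B)$ is nondegenerate. By the first part of the proof, $\mathcal R(A,B)$ is invariant under dilations and its rational points are dense in it. We have just seen that these points lie in the closed set $E_1\cup\dots\cup E_r$. Hence $\mathcal R(A,B)\subset\mathcal R$, and Step 2 gives equality.
\end{proof}

For $d\ge2$, the number of hyperplanes of order at most $d-1$ tends to infinity with $N$. The next result shows that the number of those that are resonant for one pair stays bounded.

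\begin{theorem}\label{TheoHyperplanes}
Let $(A,B)$ be a nondegenerate pair of dimension $d$, with any $N$ and $m$. The sum of the orders of its resonant hyperplanes is at most $d(d-1)^2/2$.
\end{theorem}

\begin{proof}
We may assume that there is a resonant hyperplane. For each resonant $\Pi_\bk$, Lemma \ref{LemmBinomial} provides $v_\bk$ such that $v_\bk F$ is a nonzero multiple of $\beta_\bk$. In particular $\deg\beta_\bk\le d-1$, so these hyperplanes are finite in number. Choose $w\in\CC^m$ such that all the scalar polynomials $f_\bk=v_\bk Fw$ are nonzero. Then $Bw\ne0$ and $v_\bk Bw=f_\bk(0)=0$, so the $f_\bk$ span a subspace of $\mathcal P_{d-1}$ of dimension $r\le d-1$.

Fix $L\in(0,+\infty)^N$ with rationally independent components, and define the weight of a nonzero polynomial as the largest value of $L\cdot\bn$ over its monomials $z^\bn$. By Gaussian elimination, our subspace has a basis $\phi_1,\dotsc,\phi_r$ with weights $\lambda_1<\dots<\lambda_r$. Consider the following analogue of the Wronskian:
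\[
\Delta(z)=\det\bigl(\phi_i(z_1^j,\dotsc,z_N^j)\bigr)_{i,j\in\ints1r}.
\]
The term of this determinant indexed by a permutation $\sigma$ has weight $\sum_i\sigma(i)\lambda_i$. By the rearrangement inequality, this is maximal only for the identity. Hence $\Delta\ne0$, and
\[
\deg\Delta\le(d-1)(1+\dots+r)\le d(d-1)^2/2 .
\]
For each resonant $\Pi_\bk$, a nontrivial constant combination of the rows has entries $f_\bk(z_1^j,\dotsc,z_N^j)$. These are multiples of $\beta_{j\bk}$, hence of $\beta_\bk$, so $\beta_\bk$ divides $\Delta$. Distinct hyperplanes give nonproportional irreducible polynomials $\beta_\bk$, whose product therefore divides $\Delta$.
\end{proof}

\begin{remark}\label{RemkGap}
The cubic growth in Theorem \ref{TheoHyperplanes} is optimal, already for $N=2$. Indeed, Example \ref{ExplLines} below has a number of resonant hyperplanes of order of magnitude $d^2$ when $|a-b|\le1$, and at most $\delta^2d^2$ of them have order at most $\delta d$.

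If the hyperplanes are counted without their orders, take $N=d$ and
\[
x_d(t)=u(t),\qquad x_i(t)=x_d(t-\Lambda_i)-x_d(t-\Lambda_d),\quad i\in\ints1{d-1}.
\]
The entries of $F$ are $z_1-z_d,\dotsc,z_{d-1}-z_d,1$, so $\Lambda$ is resonant exactly when two delays coincide. When $N$ is free, the largest number of resonant hyperplanes in dimension $d$ thus lies between $d(d-1)/2$ and $d(d-1)^2/2$. We do not know its order of growth.
\end{remark}

\section{Resonant ratios of two delays}
\label{SecTwo}

Throughout this section, $N=2$. Let $\mathcal C$ be the set of pairs of coprime positive integers and $\mathcal C(a,b)=\mathcal C\cap(\ints1a\times\ints1b)$. For $a,b\in\ints0M$ and $M\ge2$, M\"obius inversion gives the classical estimate
\begin{equation}\label{Mobius}
\#\mathcal C(a,b)=\sum_{j=1}^M\mu(j)\Bigl\lfloor\frac aj\Bigr\rfloor\Bigl\lfloor\frac bj\Bigr\rfloor=\frac6{\pi^2}ab+O(M\log M).
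\end{equation}
By Theorem \ref{TheoStructure}, the resonant set of a nondegenerate pair is a finite union of half-lines $\{p\Lambda_1=q\Lambda_2\}$ with $(p,q)\in\mathcal C$. We denote the set of these pairs $(p,q)$ by $\mathcal Q(A,B)$. By Lemma \ref{LemmBinomial},
\begin{equation}\label{Divisibility}
(p,q)\in\mathcal Q(A,B)\iff z_1^p-z_2^q\text{ divides }vF\text{ for some }v\ne0 .
\end{equation}
We start by identifying the resonances that are possible in a given dimension.

\begin{proposition}\label{PropSingle}
A pair $(p,q)\in\mathcal C$ belongs to $\mathcal Q(A,B)$ for some nondegenerate $(A,B)$ of dimension $d$ if and only if $p,q\le d-1$. Moreover, every finite nonempty set $\mathcal Q\subset\mathcal C$ equals $\mathcal Q(A,B)$ for a nondegenerate pair with one input and dimension $1+\sum_{(p,q)\in\mathcal Q}\max(p,q)$.
\end{proposition}

The proof uses the next lemma. It is an elementary form of the construction of determinantal representations of plane curves from points on them (see \cite{Beauville}), combined with the realization of rational functions through Gleason's problem (see \cite{AlpayDubi}).

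\begin{lemma}\label{LemmInterpolation}
Let $D\in\NN^\ast$, and let $\Gamma\subset(\CC\setminus\{0\})^2$ be such that no nonzero element of $\mathcal P_{D-1}$ vanishes identically on $\Gamma$. There is a nondegenerate pair $(A,B)$ with $d=D+1$ and $m=1$ such that the following holds for every $(p,q)\in\mathcal C$.
\begin{enumerate}
\item If $z_1^p-z_2^q$ divides a nonzero element of $\mathcal P_D$ that vanishes on $\Gamma$, then $(p,q)\in\mathcal Q(A,B)$.
\item If $z_1^p-z_2^q$ has no zero in $\Gamma$, then $(p,q)\notin\mathcal Q(A,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The evaluations at points of $\Gamma$ span the dual of $\mathcal P_{D-1}$. Hence there is a finite set $Z\subset\Gamma$ such that every function on $Z$ is interpolated by exactly one element of $\mathcal P_{D-1}$. The space $W=\{f\in\mathcal P_D\mid f|_Z=0\}$ has dimension $\dim\mathcal P_D-\dim\mathcal P_{D-1}=D+1$. It contains $\delta=1-z_1g$, where $g\in\mathcal P_{D-1}$ interpolates $1/z_1$.

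Let $f\in W$ with $f(0)=0$, and write $f=z_1f_1+z_2f_2$ with $f_1,f_2\in\mathcal P_{D-1}$. If $h\in\mathcal P_{D-1}$ interpolates $f_1/z_2$, then
\[
f=z_1(f_1-z_2h)+z_2(f_2+z_1h),
\]
and both polynomials in parentheses belong to $W$. Let $\phi$ be a column whose entries form a basis of $W$, and set $B=\phi(0)$. Applying this decomposition to the entries of $\phi-\delta B$, we find matrices $A_1,A_2$ such that $\phi-\delta B=z_1A_1\phi+z_2A_2\phi$. Thus $H\phi=\delta B$, and $\delta F=(\det H)\phi$.

Both $\delta$ and $\det H$ have constant term $1$, so $(vF)^\Lambda=0$ if and only if $(v\phi)^\Lambda=0$. It follows that $(A,B)$ is nondegenerate and, by Lemma \ref{LemmBinomial}(b), that $(p,q)\in\mathcal Q(A,B)$ exactly when $z_1^p-z_2^q$ divides a nonzero element of $W$. This proves (a). In the situation of (b), the quotient would be a nonzero element of $\mathcal P_{D-1}$ vanishing on $Z$, and there is none.
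\end{proof}

\begin{proof}[Proof of Proposition \ref{PropSingle}]
Given $\mathcal Q$, let $\Gamma=\{(s^q,s^p)\mid s>1,\ (p,q)\in\mathcal Q\}$. By Lemma \ref{LemmBinomial}, the polynomials vanishing on $\Gamma$ are the multiples of $\prod_{(p,q)\in\mathcal Q}(z_1^p-z_2^q)$, whose degree is $D=\sum_{(p,q)\in\mathcal Q}\max(p,q)$. If $(p,q)\in\mathcal C\setminus\mathcal Q$, then $z_1^p-z_2^q$ has no zero in $\Gamma$. Lemma \ref{LemmInterpolation} gives the second assertion.

The condition $p,q\le d-1$ is necessary by \eqref{Divisibility}. To see that it is sufficient, take $\mathcal Q=\{(p,q)\}$ and reach dimension $d$ by appending uncoupled equations $x_i(t)=u_i(t)$ with new inputs.
\end{proof}

\begin{example}[Two delay lines]\label{ExplLines}
Let $a,b\in\NN$ and $d=a+b+1$. Denote the components of the state by $x_0,x_1,\dotsc,x_a,x_1',\dotsc,x_b'$, set $x_0'=x_0$, and consider
\[
x_0(t)=u(t),\qquad x_i(t)=x_{i-1}(t-\Lambda_1),\qquad x_j'(t)=x_{j-1}'(t-\Lambda_2)
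\]
for $i\in\ints1a$ and $j\in\ints1b$. The entries of $F$ are $1,z_1,\dotsc,z_1^a,z_2,\dotsc,z_2^b$. Hence the pair is nondegenerate, and $\Lambda$ is resonant if and only if $i\Lambda_1=j\Lambda_2$ for some such $i$ and $j$. In other words, $\mathcal Q(A,B)=\mathcal C(a,b)$.
\end{example}

\begin{example}\label{ExplCorners}
Resonances need not fit in a rectangle as small as that of Example \ref{ExplLines}. For
\[
x_1(t)=u(t),\quad x_2(t)=x_1(t-\Lambda_1)-x_3(t-\Lambda_2),\quad x_3(t)=x_1(t-\Lambda_2)-x_2(t-\Lambda_1),
\]
the entries of $F$ are $1-z_1z_2$, $z_1-z_2^2$, and $z_2-z_1^2$. The last two differ by $(z_1-z_2)(1+z_1+z_2)$, so all three elements of $\mathcal C(2,2)$ are resonant.

In any dimension $d=D+1\ge3$, take $\Gamma=\{(s,s^D)\mid s^{D^2-1}=1\}$. The numbers $i+Dj$ with $i,j\in\NN$ and $i+j\le D-1$ are distinct and smaller than $D^2-1$, so Lemma \ref{LemmInterpolation} applies. Since $z_1^D-z_2$ and $z_1-z_2^D$ vanish on $\Gamma$, we obtain a system for which both $(d-1,1)$ and $(1,d-1)$ are resonant.
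\end{example}

Our main theorem states that, nevertheless, only a bounded number of resonances can depart substantially from the pattern of Example \ref{ExplLines}.

\begin{theorem}\label{TheoRectangle}
Let $A\in\mathcal M_d(\CC)^2$ and $B\in\mathcal M_{d,m}(\CC)$ form a nondegenerate pair, and let $K\in\NN^\ast$. There exist $a,b\in\NN$ such that
\[
a+b\le\Bigl(1+\frac7K\Bigr)d\qquad\text{and}\qquad\#\bigl(\mathcal Q(A,B)\setminus\mathcal C(a,b)\bigr)\le(K+1)^8 .
\]
\end{theorem}

We need two lemmas. The first one holds for any number of delays and does not require nondegeneracy. It is the only place in the proof where we use that $F$ comes from a system, and not merely that its degree is less than $d$.

\begin{lemma}\label{LemmIdeals}
Let $A\in\mathcal M_d(\CC)^N$, $B\in\mathcal M_{d,m}(\CC)$, and $R\ge0$, and let $I,I'$ be monomial ideals. Let $U,U'$ be polynomial row vectors of degree at most $R$ such that $UF$ is nonzero with entries in $I$, and $U'F$ is nonzero with entries in $I'$. Then $I\cap I'$ contains a monomial of degree at most $d-1+2R$.

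In particular, if $z_1^p$ divides $UF\ne0$ and $z_2^q$ divides $U'F\ne0$, then $p+q\le d-1+2R$.
\end{lemma}

\begin{proof}
Replacing $B$ by $Bw$, where $w\in\CC^m$ satisfies $UFw\ne0$ and $U'Fw\ne0$, we may assume that $m=1$. After a change of basis, $B=e_1$. Let $P$ consist of the last $d-1$ rows of $H$. The entries of $F$ are the cofactors of the first row of $H$, so $PF=0$ and
\[
f:=UF=\det\begin{pmatrix}U\\P\end{pmatrix}\in I,\qquad f':=U'F=\det\begin{pmatrix}U'\\P\end{pmatrix}\in I'.
\]
Any $d+1$ rows of length $d$ satisfy the linear relation whose coefficients are their signed maximal minors. For $U$, $U'$, and the rows of $P$, it reads
\begin{equation}\label{Cramer}
f'U-fU'=\eta P .
\end{equation}
Up to sign, each entry of $\eta$ is the determinant formed by $U$, $U'$, and $d-2$ rows of $P$, so $\deg\eta\le d-2+2R$. (If $d=1$, the right-hand side of \eqref{Cramer} is zero.)

The last $d-1$ columns of $P$ form a square matrix that equals the identity at $z=0$, and which is therefore invertible over $\CC[[z]]$. Solving \eqref{Cramer} for $\eta$, we see that every monomial of $\eta$ is a multiple of a monomial of $f$ or of $f'$, and so lies in $I$ or in $I'$. Sorting the monomials, we write $\eta=\theta'-\theta$, where $\theta$ has entries in $I$, $\theta'$ has entries in $I'$, and both have degree at most $d-2+2R$. By \eqref{Cramer},
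\[
V:=f'U-\theta'P=fU'-\theta P .
\]
The two expressions show that the entries of $V$ lie in $I\cap I'$, and $\deg V\le d-1+2R$. Finally, $VF=ff'\ne0$, so $V\ne0$. Any monomial occurring in $V$ has the required properties. The last assertion is the case $I=(z_1^p)$, $I'=(z_2^q)$, for which $I\cap I'=(z_1^pz_2^q)$.
\end{proof}

The second lemma turns a cluster of binomial factors into a monomial factor.

\begin{lemma}\label{LemmCluster}
Let $d,K,p,q\in\NN^\ast$, $r\in\NN$, and $\nu=(K+1)^2$. Let $(p_i,q_i)$, $i\in\ints1\nu$, be distinct points of $\ints p{p+r}\times\ints q{q+r}$, and let $f_i\in\mathcal P_{d-1}$ be a nonzero multiple of $z_1^{p_i}-z_2^{q_i}$. Then there are polynomials $c_i$ of degree at most $d/K+2\nu r$ such that $\sum_ic_if_i$ is a nonzero multiple of $z_1^p$. The same holds with $z_2^q$ in place of $z_1^p$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to treat $z_1^p$. Write $f_i=(z_1^{p_i}-z_2^{q_i})h_i$, and note that $z_2^{q_i}h_i\in\mathcal P_{d-1}$. Let $\ell=\lfloor d/K\rfloor$. Then $d+\ell+1<(K+1)(\ell+1)$, whence
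\[
\dim\mathcal P_{d-1+\ell}=\frac{(d+\ell)(d+\ell+1)}2<\nu\,\frac{(\ell+1)(\ell+2)}2=\nu\dim\mathcal P_\ell .
\]
So there are $\gamma_1,\dotsc,\gamma_\nu\in\mathcal P_\ell$, not all zero, with $\sum_i\gamma_iz_2^{q_i}h_i=0$. The polynomial $\sum_i\gamma_if_i$ is then a multiple of $z_1^p$, but it may vanish. To remedy this, introduce
\[
\omega_i=z_1^{p_i-p}z_2^{q+r-q_i},\qquad g_j=\sum_{i=1}^\nu\omega_i^j\gamma_iz_2^{q_i}h_i\quad(j\in\NN).
\]
The $\omega_i$ are distinct monomials of degree at most $2r$. The Vandermonde matrix $(\omega_i^j)$, $i\in\ints1\nu$, $j\in\ints0{\nu-1}$, is thus invertible over $\CC(z_1,z_2)$, so $g_0,\dotsc,g_{\nu-1}$ are not all zero. Since $g_0=0$, there is $j\in\ints0{\nu-2}$ with $g_j=0$ and $g_{j+1}\ne0$.

Set $c_i=\omega_i^j\gamma_i$, which has degree at most $\ell+2\nu r$. From $g_j=0$ we get
\[
\sum_ic_if_i=\sum_ic_iz_1^{p_i}h_i ,
\]
which is a multiple of $z_1^p$. As $z_2^{q+r}z_1^{p_i}=z_1^p\omega_iz_2^{q_i}$, its product with $z_2^{q+r}$ equals $z_1^pg_{j+1}$, so it is nonzero.
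\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoRectangle}]
For each $(p,q)\in\mathcal Q(A,B)$, pick $v_{p,q}$ as in \eqref{Divisibility}. These vectors are finite in number and satisfy $v_{p,q}F\ne0$. Hence there is $w\in\CC^m$ such that each $f_{p,q}=v_{p,q}Fw\in\mathcal P_{d-1}$ is a nonzero multiple of $z_1^p-z_2^q$.

Let $\nu=(K+1)^2$ and $r=\lfloor d/(K\nu)\rfloor$. Since $K\nu(r+1)>d$, the set $\mathcal Q(A,B)\subset\ints1{d-1}^2$ is covered by the $(K\nu)^2$ boxes
\[
\ints p{p+r}\times\ints q{q+r},\qquad p,q\in\{1+i(r+1)\mid i\in\ints0{K\nu-1}\}.
\]
We refer to $(p,q)$ as the corner of the box, and we call a box \emph{crowded} if it contains at least $\nu$ elements of $\mathcal Q(A,B)$. The other boxes contain altogether at most $K^2\nu^3\le(K+1)^8$ elements of $\mathcal Q(A,B)$. If no box is crowded, take $a=b=0$.

Otherwise, let $p_\ast$ be the largest first coordinate, and $q_\ast$ the largest second coordinate, of the corner of a crowded box. They may come from different boxes. Set $R=3d/K$, so that $d/K+2\nu r\le R$. Apply Lemma \ref{LemmCluster} to $\nu$ of the polynomials $f_{p,q}$ from a crowded box realizing $p_\ast$, and form the corresponding combination $U$ of the vectors $v_{p,q}$. Then $\deg U\le R$, and $UFw$ is a nonzero multiple of $z_1^{p_\ast}$. In the same way, there is $U'$ of degree at most $R$ such that $U'Fw$ is a nonzero multiple of $z_2^{q_\ast}$. Lemma \ref{LemmIdeals}, applied to the pair $(A,Bw)$, yields
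\[
p_\ast+q_\ast\le d-1+6d/K .
\]
Let $a=p_\ast+r$ and $b=q_\ast+r$. Every crowded box lies in $\ints1a\times\ints1b$, and $a+b\le(1+7/K)d$ because $2r\le d/K$.
\end{proof}

\begin{corollary}\label{CoroCount}
Let $\varrho(d)$ be the maximum of $\#\mathcal Q(A,B)$ over all nondegenerate pairs of dimension $d$ with two delays and any number of inputs. Then
\[
\varrho(d)=\frac3{2\pi^2}d^2+O(d^{16/9}),\qquad\lim_{d\to+\infty}\frac{\varrho(d)}{\#\mathcal C(d-1,d-1)}=\frac14 .
\]
The same holds if the maximum is restricted to real pairs with one input.
\end{corollary}

\begin{proof}
Let $d\ge2$, and apply Theorem \ref{TheoRectangle} with $K=\lceil d^{2/9}\rceil$. One has $a,b\le8d$ and $ab\le(a+b)^2/4\le d^2/4+O(d^2/K)$. By \eqref{Mobius},
\[
\#\mathcal Q(A,B)\le\frac3{2\pi^2}d^2+O\Bigl(\frac{d^2}K+d\log d+K^8\Bigr)=\frac3{2\pi^2}d^2+O(d^{16/9}).
\]
Conversely, Example \ref{ExplLines} with $|a-b|\le1$ is real, has one input, and has $\frac3{2\pi^2}d^2+O(d\log d)$ resonant ratios. The limit follows from \eqref{Mobius}.
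\end{proof}

\begin{remark}
By \cite[Theorem 4.7]{Mazanti}, a nondegenerate pair is relatively controllable for some commensurable delays, hence for some integer delays. For $N=2$, Corollary \ref{CoroCount} tells how large these integers need to be. If all $\Lambda\in\ints1M^2$ are resonant, then $\mathcal C(M,M)\subset\mathcal Q(A,B)$, which forces $M\le d/2+O(d^{7/9})$. Thus some integer delays not exceeding $d/2+O(d^{7/9})$ always give relative controllability. Example \ref{ExplLines} shows that the factor $1/2$ is optimal.
\end{remark}

\section{Persistent resonances and minimal time}
\label{SecPersistent}

The resonances of Example \ref{ExplLines} are due to coincidences of travel times, and they remain if $A_1$ and $A_2$ are multiplied by arbitrary gains. Other resonances require the gains to be tuned. Those of the first kind obey exact bounds, with no exceptions.

\begin{definition}
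Let $(A,B)$ be nondegenerate. A vector $\Lambda\in(0,+\infty)^N$ is a \emph{persistent resonance} if $\Sigma((c_1A_1,\dotsc,c_NA_N),B,\Lambda)$ fails to be relatively controllable for every $c\in(0,+\infty)^N$.
\end{definition}

\begin{theorem}\label{TheoPersistent}
Let $A\in\mathcal M_d(\CC)^N$ and $B\in\mathcal M_{d,m}(\CC)$ form a nondegenerate pair.
\begin{enumerate}
\item The persistent resonances are contained in a union of at most $(d-1)(d-2)/2$ hyperplanes. For $N=d-1$, this number cannot be lowered.
\item If $N=2$, there exist $a,b\in\NN$ with $a+b\le d-1$ such that every persistent resonance satisfies $p\Lambda_1=q\Lambda_2$ for some $(p,q)\in\mathcal C(a,b)$. Conversely, whenever $a+b=d-1$, there is a pair of dimension $d$ for which all these relations are persistent resonances.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the degeneration of a space of polynomials to its initial terms, familiar from the theory of Gr\"obner bases. Let $W$ be the $d$-dimensional space of all $vF$, and fix $L\in(0,+\infty)^N$ with rationally independent components. The initial term of a nonzero $f\in W$ is its nonzero term $f_\bn z^\bn$ with the least value of $L\cdot\bn$. By Gaussian elimination, $W$ has a basis $f_1,\dotsc,f_d$ whose initial terms $\gamma_iz^{\bn_i}$, with $\gamma_i\in\mathcal M_{1,m}(\CC)$, are linearly independent. One has
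\[
f_{i,\varepsilon}(z):=\varepsilon^{-L\cdot\bn_i}f_i(\varepsilon^{L_1}z_1,\dotsc,\varepsilon^{L_N}z_N)\longrightarrow\gamma_iz^{\bn_i}\qquad\text{as }\varepsilon\to0^+.
\]
Multiplying each $A_j$ by $c_j$ replaces $F(z)$ by $F(c_1z_1,\dotsc,c_Nz_N)$. If $\Lambda$ is a persistent resonance, the $f_{i,\varepsilon}^\Lambda$ are therefore linearly dependent for each $\varepsilon>0$. They lie in a fixed finite-dimensional space, so their limits $\gamma_is^{\Lambda\cdot\bn_i}$ are dependent too. Since the $\gamma_iz^{\bn_i}$ are independent, this forces
\begin{equation}\label{Collision}
\Lambda\cdot\bn_i=\Lambda\cdot\bn_j\qquad\text{for some }i,j\text{ with }\bn_i\ne\bn_j .
\end{equation}

As $F(0)=B\ne0$, at least one $\bn_i$ is zero, and it cannot occur in \eqref{Collision}. This leaves at most $(d-1)(d-2)/2$ hyperplanes. For the system $x_d(t)=u(t)$, $x_i(t)=x_d(t-\Lambda_i)$, $i\in\ints1{d-1}$, every relation $\Lambda_i=\Lambda_j$ with $i\ne j$ is a persistent resonance. This proves (a).

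Let now $N=2$. Let $a$ be the largest integer such that $z_1^a$ divides a nonzero element of $W$, and define $b$ in the same way with $z_2$. Lemma \ref{LemmIdeals} with $R=0$ gives $a+b\le d-1$. Consider a persistent resonance, which satisfies $p\Lambda_1=q\Lambda_2$ for some $(p,q)\in\mathcal C$. Choose $L=(1,\ell)$ with $\ell\in(0,1/d)$ irrational. Since $\deg f_i<d$, the first component of $\bn_i$ is the least exponent of $z_1$ in $f_i$, so it lies in $\ints0a$. In \eqref{Collision}, $\bn_i-\bn_j$ is a nonzero integer multiple of $(p,-q)$, whence $p\le a$. Choosing $L=(\ell,1)$ gives $q\le b$. The converse follows from Example \ref{ExplLines}, where rescaling $A_1$ and $A_2$ only multiplies the entries of $F$ by nonzero constants.
\end{proof}

Lemma \ref{LemmIdeals} also bears on the minimal time. The bound $T_{\min}(\Lambda)\le(d-1)\Lambda_{\max}$ of \cite[Theorem 5.4]{Mazanti} charges all $d-1$ steps to whichever delay is the largest. For two delays, and outside finitely many ratios, the steps can be shared between the delays once and for all.

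\begin{theorem}\label{TheoTime}
Let $A\in\mathcal M_d(\CC)^2$ and $B\in\mathcal M_{d,m}(\CC)$ form a nondegenerate pair. There exist $a,b\in\NN$ with $a+b=d-1$, depending only on $(A,B)$, such that $\Sigma(A,B,\Lambda)$ is relatively controllable with
\[
T_{\min}(\Lambda)\le a\Lambda_1+b\Lambda_2
\]
for every $\Lambda\in(0,+\infty)^2$ satisfying $p\Lambda_1\ne q\Lambda_2$ for all $p,q\in\ints1{d-1}$.
\end{theorem}

\begin{proof}
For such $\Lambda$, the map $\bn\mapsto\Lambda\cdot\bn$ is injective on $\{\bn\in\NN^2\mid|\bn|\le d-1\}$, so no cancellation occurs in passing from $vF$ to $(vF)^\Lambda$. By Proposition \ref{PropPoly}, the system is relatively controllable, and some nonzero $vF$ has its entries in the monomial ideal $I_\Lambda$ spanned by the $z^\bn$ with $\Lambda\cdot\bn\ge T_{\min}(\Lambda)$. The set
\[
J_\Lambda=\{a\in\ints0{d-1}\mid a\Lambda_1+(d-1-a)\Lambda_2\ge T_{\min}(\Lambda)\}
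\]
is an interval of integers. If $\Lambda$ and $\Lambda'$ both satisfy the assumption, Lemma \ref{LemmIdeals} with $R=0$ shows that $I_\Lambda\cap I_{\Lambda'}$ contains a monomial of degree at most $d-1$, hence one of degree exactly $d-1$. This means that $J_\Lambda\cap J_{\Lambda'}\ne\emptyset$. The largest left endpoint $a$ of these intervals thus belongs to all of them, and we take $b=d-1-a$.
\end{proof}

\begin{remark}
Every bound in Theorem \ref{TheoTime} is attained. Given $a+b=d-1$, put the two delay lines of Example \ref{ExplLines} in series, by setting $x_0'=x_a$ instead of $x_0'=x_0$. The entries of $F$ become $1,z_1,\dotsc,z_1^a,z_1^az_2,\dotsc,z_1^az_2^b$. By Proposition \ref{PropPoly}, this system has no resonant delays, and $T_{\min}(\Lambda)=a\Lambda_1+b\Lambda_2$ for all $\Lambda$.
\end{remark}

\end{document}
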